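# Spectrum Insensitive Sparse Recovery with Affine Projections up to the Uniqueness Limit

Claude

*Autonomous unpublished manuscript*

***Abstract*—Iterative Affine Projection (IAP) is known to converge linearly when the right singular matrix of the dictionary has a restricted isometry constant of order $2s$ below $1/2$. We give a randomized extension that works under any known bound $\delta<1$ on this constant, the weakest condition possible. It stably reaches relative accuracy $\epsilon$ with an expected $O(\log(1/\epsilon)+B)$ projections, whatever the size and spectrum of the dictionary. The overhead $B$ is $0$ for $\delta<2\sqrt2-2$, $\log^2 s$ for $\delta\le0.896$, and $s\log s$ otherwise. The additional arithmetic is nearly linear in the first two ranges and exponential in $s\log s$ in the third. Conversely, every stable method that accesses the system only through projections needs $\Omega(\log s)$ of them for $\delta>2\sqrt2-2$, and $\Omega(s)$ for $\delta\ge0.897$. The implied constants depend on $\delta$ and are not optimized.**

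## I. Introduction

Sparse recovery asks for a signal $x^*\in\mathbb R^n$, close to being $s$-sparse, from measurements $y=Ax^*$. We assume that $A\in\mathbb R^{m\times n}$ has full row rank and that $2s\le n$. Let $\sigma_k(x)$ be the Euclidean distance from $x$ to the $k$-sparse vectors, and write $\sigma(x)=\sigma_s(x)$ for the *sparsity error*. We seek a stable estimate, that is, one satisfying

$$\|x-x^*\|\le\epsilon\|x^*\|+K\sigma(x^*).\tag{1}$$

For sparse signals the last term vanishes. Additive noise $w$ is covered by replacing $x^*$ with $x^*+A^\dagger w$.

The Restricted Isometry Property (RIP) constant $\delta_k^M$ of a matrix $M$ is the least $\delta$ such that

$$(1-\delta)\|x\|^2\le\|Mx\|^2\le(1+\delta)\|x\|^2$$

for all $k$-sparse $x$. Take a reduced SVD $A=U\Sigma V^T$, and put $P=VV^T$ and $Q=I-P$. Then $Q$ projects on the null space $\mathcal N$ of $A$, and

$$\Pi(h)=A^\dagger y+Qh$$

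projects on the affine solution space. Cleju and Ciocoiu [1] define IAP by

$$x^{k+1}=x^k-\mu\,Qx^k_{T^c},\tag{2}$$

where $T$ indexes the $s$ largest magnitudes of $x^k$. Their theorem gives linear convergence for $\mu=1$ if $\delta_{2s}^{V^T}<1/2$, a condition that does not involve $\Sigma$. Equivalent iterations were analyzed under this condition in [2], [3].

The largest published range we know of comes from $\ell_1$ minimization. Applied to a rescaled $V^T$, the bound $1/\sqrt2$ of Cai and Zhang [4] gives $\delta_{2s}^{V^T}<2\sqrt2-2\approx0.828$. The examples of Davies and Gribonval [5] show that $\ell_1$ minimization can go no further. Reweighted least squares solves the $\ell_1$ problem at a linear rate that depends on $n$ [6]. Reweighting can also surpass $\ell_1$ minimization for Gaussian matrices and random signals [7].

This paper covers the whole range $\delta_{2s}^{V^T}<1$. Nothing more is possible, since at the value $1$ two distinct $s$-sparse signals have the same measurements. For recovery in the sense of (1), the overhead in projections is as follows.

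| Bound $\delta$ on $\delta_{2s}^{V^T}$ | Sufficient | Necessary |
|---|---|---|
| $\delta<2\sqrt2-2$ | $O(1)$ | – |
| $2\sqrt2-2<\delta\le0.896$ | $O(\log^2s)$ | $\Omega(\log s)$ |
| $0.897\le\delta<1$ | $O(s\log s)$, with exponential arithmetic | $\Omega(s)$ |

Several tools are borrowed. We fit covariances by matrix multiplicative weights [8], with an $\ell_1$ test on the diagonal as in [9]. The use of a norm penalty to force correlation with an unknown solution comes from list-decodable regression [10], [11]. The variance updates follow the boosting argument of [12]. The lower bounds use a vector planted in a random subspace [13] and the truncated likelihood strategy of [14].

## II. The extended affine projection algorithm

Our method differs from (2) in trying several directions $h$ in place of $-x_{T^c}$. A *step* is

$$x\leftarrow x+\mu\,\sigma(x)\,Qh/\|Qh\|,\tag{3}$$

with $x$ unchanged if $Qh=0$. Put $\gamma=1-\delta$. The method uses a small constant $\beta$, the constant $\eta=\beta^{12}$, a step size $\mu$ and a depth $\ell$. They are chosen in this order and depend only on $\delta$. Powers, products and positive parts of vectors are entrywise.

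**Algorithm 1** Extended IAP

> Set $x^0=A^\dagger y$. While $\sigma(x^k)>0$:
>
> 1. Run a thresholding round from $x^k$.
> 2. If it does not halve the sparsity error and $\delta\ge2\sqrt2-2$, run a second round from $x^k$: a covariance round if $\delta\le0.896$, and a sketching round otherwise.
> 3. Let $x^{k+1}$ be the solution of least sparsity error among those visited, including $x^k$.

**Thresholding round.** Try all sequences of $\ell$ steps in which the direction at the current point $x$ is

$$-x\,\mathbf 1_{\{|x|\le\lambda\}}\quad\text{or}\quad-\operatorname{sign}(x)\min(|x|,\lambda),\tag{4}$$

where $s\lambda^2=j\eta\,\sigma(x)^2$ for an integer $1\le j\le\lceil20/(\gamma\eta)\rceil$. This takes $O(1)$ projections.

**Sketching round.** Fix $p$ with $\delta^p\le\gamma/100$, and let $T$ index the $s$ largest magnitudes of $x$.

1. Compute $u^0=Px_{T^c}$ and $u^k=QD_ku^{k-1}$ for $1\le k<p$. The $D_k$ are diagonal with independent standard normal entries.
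2. Let $R$ consist of $T$ and all $i$ with $\max_k|u_i^k|\ge\sigma(x)(\eta/2s)^p$. Abandon the round if $|R|>R_0:=10\,(s+p(2s/\eta)^{2p})$.
3. Draw a Gaussian matrix $G$ with $O(s\log R_0)$ rows and compute $GP$, at one projection per row.
4. Minimize $\|GP(v-x)\|$ over the $s$-sparse $v$ supported in $R$ by exhaustive search, and visit $\Pi(v)$.

**Covariance round.** Take $\ell$ steps, each with a new random direction generated as follows.

1. Draw $r$ uniformly from $(0,4\sigma(x)/\sqrt\gamma]$ and work with a copy of $x$ scaled by $\sqrt s/r$. Put $W=\{i:\beta\le|x_i|\le1/\beta\}$, and return $0$ if $|W|>N_0:=3s/\beta^2$. Set $h^0=x\mathbf 1_{\{|x|<\beta\}}$ and $v=0$.
2. Repeat the following $\lceil25\beta^{-10}\eta^{-2}\rceil$ times. On $W$, define
$$\rho=x^2+v,\qquad\alpha=\min(1,x^2/v),\qquad a^{(1)}=\rho,\qquad a^{(2)}=1+\alpha,$$
with $\alpha_i=1$ if $v_i=0$. For $j=1,2$ put
$$d^j=a^{(j)}x^2/\rho^2,\qquad h^j=2a^{(j)}vx/\rho^2,$$
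extended by zero outside $W$. Obtain $(C,d)$ from Lemma III.4 below with $w=v/s$. Record $h^0,h^1,h^2$ and a sample of $N(0,C)$. Then set $v\leftarrow(v+\eta\beta^6b/12)_+$, with $b$ drawn uniformly from $\{d^1,d^2,-d\}$.
3. Return a uniformly chosen recorded vector, with a random sign.

## III. Theoretical guarantee for stable recovery

We count exact real operations and projections. In this section, implied constants depend only on $\delta$.

**Theorem III.1.** *Let $x^*\in\mathbb R^n$, $y=Ax^*$ and $\delta_{2s}^{V^T}\le\delta<1$. There is $K=K(\delta)$ such that, for every $\epsilon\in(0,1)$, the iterates of Algorithm 1 reach and keep the accuracy (1) after an expected*

$$O\big(\log(2/\epsilon)+B\big)$$

*projections, where*

$$B=\begin{cases}0,&\delta<2\sqrt2-2,\\ \log^2(2s),&2\sqrt2-2\le\delta\le0.896,\\ s\log(2s),&0.896<\delta<1.\end{cases}$$

*For $\delta\le0.896$, the expected number of other operations is $O(n\log(2/\epsilon)+n\log^3(2s))$. For larger $\delta$ it is $O(n\log(2/\epsilon)+nB)+e^{O(B)}$.*

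The proof shows that thresholding can stall at only a bounded number of error scales, and that the second round gets past each of them.

The constant $\delta_{2s}^{V^T}$ equals $\max_{|L|=2s}\|Q_{LL}\|$, which is the largest energy that a unit null vector can place on $2s$ coordinates. Averaging over subsets gives

$$\|u_L\|^2\le\delta\max(1,|L|/2s)\,\|u\|^2\qquad(u\in\mathcal N,\ L\text{ arbitrary}).\tag{5}$$

In particular, $\sigma_{2s}(u)^2\ge\gamma\|u\|^2$.

Let $S$ index the $s$ largest magnitudes of $x^*$, and put $\omega=\sigma(x^*)$. For a solution $x$, write

$$e=x^*-x\in\mathcal N,\qquad z=x^*_S-x,\qquad\sigma=\sigma(x).$$

Thus $z=-x$ outside $S$. By (5) and the triangle inequality,

$$\sqrt\gamma\,\|e\|\le\sigma+\omega,\qquad\sigma\le\|e\|+\omega.\tag{6}$$

Call $x$ *active* if $\omega<\eta\sigma$. In that case

$$\sigma/2\le\|e\|\le2\sigma/\sqrt\gamma,\qquad\|z-e\|\le2\eta\|e\|,\qquad\sigma_{2s}(z)^2\ge(\gamma-O(\eta))\|e\|^2.\tag{7}$$

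Call $h\ne0$ *useful* if $\langle h,e\rangle\ge c\|h\|\|e\|$, where $c>0$ is a constant small enough for the lemmas below. Take $\mu=c/2$. Since $\langle Qh,e\rangle=\langle h,e\rangle$, a useful step from an active point leaves squared error at most

$$\|e\|^2-2\mu c\sigma\|e\|+\mu^2\sigma^2\le(1-c^2\sqrt\gamma/4)\|e\|^2.$$

By (6) and (7), we can fix $\ell$ so that $\ell$ consecutive such steps halve $\sigma$. A round *succeeds* if it halves $\sigma$ or visits an inactive point.

Call a level $\sigma$ *crowded* if more than $\eta s$ indices $i\in S$ satisfy $\eta\sigma\le\sqrt s\,|x_i^*|\le\sigma/\eta$.

**Lemma III.2.** *Let $x$ be active. One of the directions (4) is useful if $\delta<2\sqrt2-2$, or if $\sigma(x)$ is not crowded.*

*Proof.* Every direction in (4) has $\|h\|^2\le\|z\|^2+s\lambda^2=O(\sigma^2)$. By (7), it suffices to bound $\langle h,z\rangle/\sigma^2$ below by a positive constant independent of $\eta$.

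In the first case put $c_0=\sqrt2-1$, so that $1-c_0^2=2c_0$ and $c_0^2<\gamma$. The function

$$F(\lambda)=\sum_i\min(z_i^2,\lambda^2)-2s\lambda^2$$

equals $\sigma_{2s}(z)^2$ at the $2s$-th largest magnitude of $z$. Rounding that value up to the grid loses at most $2\eta\sigma^2$. For the second direction in (4),

$$\min(z_i^2,\lambda^2)-c_0^2z_i^2\le2c_0\min(z_i^2,\lambda|z_i|)=2c_0h_iz_i\qquad(i\notin S),$$

$$\min(z_i^2,\lambda^2)-2\lambda^2-c_0^2z_i^2\le-2c_0\lambda|z_i|\le2c_0h_iz_i\qquad(i\in S).$$

Summing gives $2c_0\langle h,z\rangle\ge(\gamma-c_0^2-O(\eta))\|e\|^2$.

In the second case take the first direction in (4), with the largest $\lambda$. Then $s\lambda^2\ge\|z\|^2$, so at most $s$ indices outside $S$ have $|x_i|>\lambda$. The indices outside $S$ therefore contribute at least $\sigma_{2s}(z)^2$ to $\langle h,z\rangle$.

For $i\in S$ with $|x_i|\le\lambda$, we have $h_iz_i\ge-\min((x_i^*)^2/4,\lambda|z_i|)$. Split these indices according to the window in the definition of a crowded level.

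- Those below the window lose at most $\eta^2\sigma^2/4$ in total.
- Those inside it lose at most $\lambda\sqrt{\eta s}\,\|z\|=O(\sqrt\eta)\sigma^2$.
- Those above it have $|z_i|\ge\sigma/(2\eta\sqrt s)$, so they lose at most $2\lambda\eta\sqrt s\,\|z\|^2/\sigma=O(\eta)\sigma^2$.

Hence $\langle h,z\rangle\ge(\gamma-O(\sqrt\eta))\|e\|^2$. □

**Lemma III.3.** *For every $\delta<1$, a sketching round from an active point succeeds with probability at least $1/2$.*

*Proof.* Put $L=S\cup T$, $f=x_S^*-x_T$ and $f^k=(Q_{LL})^ku_L^0$. Then $\|Pf-u^0\|\le\omega$, $\|f^k\|\le\sigma$ and $(I-Q_{LL})f=(Pf)_L$. The Neumann series gives

$$\Big\|f-\sum_{k<p}f^k\Big\|\le(\delta^p+\eta)\sigma/\gamma.$$

The entry $u_i^k$ is a multilinear form in the diagonals of $D_1,\dots,D_k$, and $f_i^k$ is a sum of at most $(2s)^k$ of its coefficients. If such a form has a coefficient $a$, its magnitude is at least $\eta^k|a|$ with probability at least $1-k\eta$. This follows by induction on $k$, because $\Pr(|gX+Y|<\eta|X|)\le\eta$ for a standard normal $g$ independent of $(X,Y)$.

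Consequently, each $i$ with $|f_i^k|\ge\eta\sigma/2s$ belongs to $R$ with probability at least $1-p\eta$. Thus $\mathbb E\|f^k_{R^c}\|^2\le(\eta^2+p\eta)\sigma^2$, and $\mathbb E\|f_{R^c}\|\le\sigma/80$ for small $\eta$. Also $\mathbb E\|u^k\|^2\le\sigma^2$, so $\mathbb E|R|\le R_0/10$.

With probability at least $0.8$, therefore, $|R|\le R_0$ and $\|x^*_{S\setminus R}\|=\|f_{R^c}\|\le\sigma/8$. The candidate $v=x^*_{S\cap R}$ then satisfies $\|P(v-x)\|\le\sigma/8+\omega\le\sigma/6$.

All candidate residuals $P(v-x)$ lie in at most $R_0^s$ subspaces of dimension at most $s+1$. A normalized Gaussian matrix with $m'$ rows changes all norms on one such subspace by factors in $[1/2,3/2]$, except with probability $e^{O(s)-\Omega(m')}$ [15]. With $m'=O(s\log R_0)$, this holds for all the subspaces with probability at least $0.9$. The minimizer $v$ then satisfies $\sigma(\Pi v)\le\|P(v-x)\|\le\sigma/2$. □

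The covariance round needs two preliminary results.

**Lemma III.4.** *Let $w\ge0$ be supported on $W$, with $|W|\le N_0$. With $O(\log^2(2s))$ projections and $O(n\log^3(2s))$ other operations, one can compute $d\in[0,1]^W$ and a factored matrix $C\succeq0$ with range in $\mathcal N$ and $\operatorname{tr}C\le1$. With probability at least $1/2$, all unit vectors $u\in\mathcal N$ satisfy*

$$\|(w-\operatorname{diag}C)_+\|_1+\|C\|_F^2\le u^TCu+\langle d,w-u^2\rangle+\eta.\tag{8}$$

*Proof.* All matrices below act on $\mathcal N_W=Q\mathbb R^W$, which has dimension at most $N_0$, and vanish on its orthogonal complement. Take a large constant $M$, and put $\tau=\eta/4$, $J=\lceil\tau^{-2}\ln((M+1)N_0)\rceil$ and $Y_1=0$.

At stage $j\le J$, let $B_j$ be a Taylor polynomial for $e^{Y_j/2}-I$ with spectral error at most $1$. It has no constant term, so applying it requires only products with $Y_j$. Let $S_j$ be the empirical second moment of $M$ independent vectors $B_j\xi$, with $\xi\sim N(0,I)$. Set

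$$\hat C_j=\frac{S_j}{MN_0+\operatorname{tr}S_j},\qquad d_j=\mathbf 1_{\{\operatorname{diag}\hat C_j<w\}},$$

$$G_j=Q\operatorname{Diag}(d_j)Q-\hat C_j,\qquad Y_{j+1}=Y_j+\tau G_j.$$

Return the averages $C$ and $d$ of the $\hat C_j$ and the $d_j$. Since $\|G_j\|\le1$, degree $O(J)$ suffices for $B_j$. A product with $Y_j$ costs two projections and $O(nJ)$ operations, which gives the stated cost.

For the analysis, put $Z_j=MN_0+\operatorname{tr}e^{Y_j}$ and $C_j=e^{Y_j}/Z_j$. We have $\|B_j-e^{Y_j/2}\|_F\le2\sqrt{N_0}\le2\sqrt{Z_j/M}$. Hence $B_j^2-e^{Y_j}$ has trace norm $O(Z_j/\sqrt M)$. Gaussian fourth moments bound the conditional means of $\|S_j-B_j^2\|_F$ and $\|\operatorname{diag}(S_j-B_j^2)\|_1$ by $\sqrt{2/M}\operatorname{tr}B_j^2$. The second bound also controls the error in the denominator of $\hat C_j$. Therefore

$$\mathbb E|\langle G_j,\hat C_j-C_j\rangle|\le\mathbb E\big[\|\operatorname{diag}(\hat C_j-C_j)\|_1+\|\hat C_j-C_j\|_F\big]=O(M^{-1/2}).$$

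For large $M$, the average of these errors is at most $\eta/2$ with probability at least $1/2$.

The Golden–Thompson inequality $\operatorname{tr}e^{X+Y}\le\operatorname{tr}(e^Xe^Y)$ gives $Z_{j+1}\le Z_j(1+\tau\langle G_j,C_j\rangle+\tau^2)$. Since $u^TY_{J+1}u\le\ln Z_{J+1}$, on the preceding event

$$\langle d,u^2\rangle-u^TCu\le\frac1J\sum_j\langle G_j,\hat C_j\rangle+\eta.$$

Finally,

$$\langle G_j,\hat C_j\rangle=\langle d_j,w\rangle-\|(w-\operatorname{diag}\hat C_j)_+\|_1-\|\hat C_j\|_F^2,$$

and convexity yields (8). □

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and put $q(\alpha)=\Phi^{-1}(1-\alpha)$. We will twice use the following consequence of Cauchy–Schwarz. If $M_0,M_1>0$ and $\sqrt b<\sqrt{M_0}+\sqrt{M_1}$, then

$$(1-\theta)M_0+\theta M_1-\theta(1-\theta)b>0\qquad(0\le\theta\le1).\tag{9}$$

**Lemma III.5.** *Let $t=0.3$ and, with $q=q(\alpha)$,*

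$$\kappa(\alpha)=\alpha(1-\alpha)-2t\sqrt\alpha\,\varphi(q)+t^2\big(1-\alpha-q\varphi(q)\big).$$

*There is $\Gamma$ with $t^2\le\Gamma<0.104(1+t^2)$ such that $\kappa(\alpha)\le\Gamma(1+\alpha)$ on $[0,1]$.*

*Proof.* By compactness, it suffices to show that $M(\alpha)=0.11336(1+\alpha)-\kappa(\alpha)$ is positive. Note that $1-\alpha-q\varphi(q)=\mathbb E[g^2;g\le q]\in[0,1]$ for a standard normal $g$, and that $\varphi(q(\alpha))$ is concave in $\alpha$.

For $q\ge2$ we have $\kappa\le\alpha+0.09<0.113$. For $q\le0$, concavity gives $\varphi(q)\ge0.797(1-\alpha)$. Hence $\kappa\le(\alpha-0.338)(1-\alpha)+0.045<0.155$, while $0.11336(1+\alpha)>0.17$.

For $0\le q\le2$, the functions $\sqrt\alpha$, $\varphi(q)$ and $\alpha+q\varphi(q)$ are concave in $\alpha$. Replace them by their chords between two nodes. This bounds $M$ below by the left side of (9), where $M_0,M_1$ are the values at the nodes and $b=(\Delta\alpha)^2+0.6\,\Delta\sqrt\alpha\,\Delta\varphi$. Evaluation gives:

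| $q$ | 2 | 1.2 | 0.9 | 0.8 | 0.7 | 0.4 | 0 |
|---|---|---|---|---|---|---|---|
| $M\ge$ | .020 | .0054 | .00065 | .00032 | .00097 | .0105 | .044 |
| $b\le$ (to next node) | .025 | .0087 | .0013 | .0014 | .014 | .027 | |

Each interval satisfies the condition for (9). □

**Lemma III.6.** *If $\delta\le0.896$ and $x$ is active, the covariance direction is useful with probability bounded below by a positive constant.*

*Proof.* We show that, unless a useful direction is available, a Gaussian perturbation of $e$ within $\mathcal N$ violates (5).

By (7), $\|e\|\le r\le(1+\eta)\|e\|$ with probability bounded below. Condition on this event and scale all vectors by $\sqrt s/r$. Then

$$(1-2\eta)s\le\|e\|^2\le s,\qquad\|z-e\|\le2\eta\sqrt s,\qquad\|z\|^2\le2s,\qquad|W|\le N_0.$$

We also have $\|h^0\|^2\le3s$. For $j=1,2$ we have $\|h^j\|_\infty\le4/\beta$ and $\|d^j\|_\infty\le2/\beta^2$. Let $\bar z$ be $z$ clipped to $[-\beta^{-2},\beta^{-2}]$, and put $f=\bar z_W^2$. Then $\|z-\bar z\|_1\le2\beta^2s$ and $\|f\|^2\le2\beta^{-4}s$.

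*Step 1: estimating the variances.* If the chosen $b$ satisfies $\langle b,f-v\rangle>\eta s$, the update lowers $\|v-f\|^2$ by at least $\eta^2\beta^6s/12$, because $\|b\|^2\le12\beta^{-6}s$. Starting from $v=0$, there can be at most $24\beta^{-10}\eta^{-2}$ consecutive such updates. With probability bounded below, the procedure therefore reaches a stage at which (8) holds and

$$\langle b,f-v\rangle\le\eta s\qquad\text{for all }b\in\{d^1,d^2,-d\}.\tag{10}$$

Consider this stage. If $|\langle h^j,e\rangle|>\eta s$ for some $j$, one of $\pm h^j$ is useful. If $e^TCe>\eta\|e\|^2$, then with probability at least $1/3$ the Gaussian sample has norm at most $2$ and inner product with $e$ of magnitude at least $\sqrt\eta\,\|e\|/2$. Either case proves the lemma, since only a bounded number of vectors are recorded.

Suppose that neither case occurs. Apply (8) to $u=e/\|e\|$, using (10) and $\|e^2-z^2\|_1\le5\eta s$. This gives

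$$\|(v-s\operatorname{diag}C)_+\|_1/s+\|C\|_F^2\le8\eta.\tag{11}$$

*Step 2: consequences of sparsity.* On $W\setminus S$ we have $\bar z=-x$. Hence, as in the proof of Cantelli's inequality, every $i\in W$ satisfies

$$\mathbf 1_{\{i\notin S\}}\le\frac{(v_i-x_i\bar z_i)^2}{\rho_i^2}=\frac{v_i}{\rho_i}+\frac{x_i^2(f_i-v_i)-2v_ix_i\bar z_i}{\rho_i^2}.$$

Multiply by $a_i^{(j)}$ and sum over $W$. The last fraction contributes

$$\langle d^j,f-v\rangle-\langle h^j,\bar z\rangle\le2\eta s+\|h^j\|\|z-e\|+\|h^j\|_\infty\|z-\bar z\|_1=O(\beta)s.$$

Since $(1+\alpha_i)v_i/\rho_i\le1$, the cases $j=1,2$ give

$$\sum_{W\setminus S}\rho_i\le\sum_Wv_i+O(\beta)s,\qquad\sum_{W\setminus S}\alpha_i\le s+O(\beta)s.\tag{12}$$

For the small entries,

$$\sum_{i\notin S,\ |x_i|<\beta}x_i^2\le|\langle h^0,z\rangle|+\beta\sqrt s\,\|z\|=O(\beta)s.\tag{13}$$

*Step 3: a random null vector.* Draw $g\sim N(0,sC)$. Add independent normal noise to its coordinates to obtain $\tilde g$ with variances $\nu_i=\max(v_i,sC_{ii})$. Put

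$$u=e+tg\in\mathcal N,\qquad\tilde u=z+t\tilde g.$$

By (11), $\mathbb E\|u-\tilde u\|^2=O(\eta)s$ and $\sum_i\nu_i\le s\operatorname{tr}C+8\eta s$.

For $i\in W\setminus S$ with $\alpha_i<1$, set $\xi_i=-\operatorname{sign}(x_i)\tilde g_i/\sqrt{\nu_i}$. Let $L$ consist of $S$, the indices with $|x_i|>1/\beta$, and the indices of $W\setminus S$ with $\alpha_i=1$ or $\xi_i>q(\alpha_i)$. At most $2\beta^2s$ indices outside $S$ have $|x_i|>1/\beta$. Thus (12) gives $\mathbb E|L|\le2s+O(\beta)s$.

By Gebelein's inequality [16], the correlation between functions of two jointly normal variables is at most the absolute correlation of those variables. Since $\alpha_i<1$ implies $\nu_i\ge\beta^2$,

$$\operatorname{Var}|L|\le\beta^{-2}\big(s|W|\,\|C\|_F+8\eta s\big)=O(\beta^2)s^2.$$

Hence $\mathbb E(|L|/2s-1)_+^2=O(\beta^2)$. As $\mathbb E\|u\|^4=O(s^2)$, (5) and Cauchy–Schwarz give

$$\mathbb E\|u_{L^c}\|^2\ge0.104\,(1+t^2\operatorname{tr}C)\,s-O(\beta)s.\tag{14}$$

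*Step 4: the energy outside $L$.* For $i\in W\setminus S$ with $\alpha_i<1$, write $q_i=q(\alpha_i)$. Then

$$\begin{aligned}\mathbb E[\tilde u_i^2;\,i\notin L]&=x_i^2(1-\alpha_i)-2t|x_i|\sqrt{\nu_i}\,\varphi(q_i)+t^2\nu_i\big(1-\alpha_i-q_i\varphi(q_i)\big)\\&\le v_i\kappa(\alpha_i)+t^2(\nu_i-v_i)\\&\le\Gamma(\rho_i+\nu_i-v_i).\end{aligned}$$

An index $i\notin S$ with $|x_i|<\beta$ has $v_i=0$ and contributes $x_i^2+t^2\nu_i$. Sum these bounds, use (12) and (13), and pass from $\tilde u$ to $u$:

$$\mathbb E\|u_{L^c}\|^2\le\Gamma s\operatorname{tr}C+O(\beta)s.$$

Since $\operatorname{tr}C\le1$ and $t^2\le\Gamma<0.104(1+t^2)$, this contradicts (14) for small $\beta$. □

*Proof of Theorem III.1.* The sparsity error never increases, and $\sigma(x^0)\le\|x^*\|$. By (6), accuracy (1) with $K=(1+1/\eta)/\sqrt\gamma$ holds from the moment that the iterate is inactive or $\sigma\le\sqrt\gamma\,\epsilon\|x^*\|$. Before then, $\sigma(x^k)$ passes through $O(\log(2/\epsilon))$ dyadic intervals. Each successful round leaves the current interval permanently or reaches an inactive point.

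If $\delta<2\sqrt2-2$, every thresholding round succeeds by Lemma III.2.

For general $\delta$, suppose that a thresholding round starting at level $\sigma_0$ fails, and follow useful steps for as long as they exist. By (6) and (7), the levels visited lie in $(\sigma_0/2,\,3\sigma_0/\sqrt\gamma]$. By Lemma III.2, one of them is crowded. Thus more than $\eta s$ indices $i\in S$ satisfy

$$\eta\sigma_0/2\le\sqrt s\,|x_i^*|\le3\sigma_0/(\eta\sqrt\gamma).$$

A given index can satisfy this for $\sigma_0$ in only $O(1)$ dyadic intervals. As $|S|=s$, failure is possible in only $O(1)$ intervals altogether.

In those intervals the second round succeeds with probability bounded below, by Lemma III.3 or by $\ell$ applications of Lemma III.6. The expected number of second rounds is therefore $O(1)$. Each costs $O(B)$ projections, and the arithmetic costs follow from the descriptions of the rounds. □

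The algorithm sees the system only through $\Pi$, so the guarantee is independent of the singular values of $A$. The overhead $B$ is additive and does not grow with the requested accuracy.

## IV. Lower bounds on the number of projections

We now allow any adaptive randomized method, with unlimited computation, that accesses $(A,y)$ only by evaluating $\Pi$. Auxiliary symbols are redefined in this section.

**Theorem IV.1.** *Fix $\delta<1$ and $K$. Suppose that a method uses at most $k$ projections and achieves (1) with $\epsilon=1/2$, with probability at least $1/2$, for every $x^*$ and every $A$ with $\delta_{2s}^{V^T}\le\delta$. There is $c=c(\delta,K)>0$ such that, for all large $s$:*

*(i) $k\ge c\log s$ if $\delta>2\sqrt2-2$;*

*(ii) $k\ge cs$ if $\delta\ge0.897$.*

*Both bounds hold already for instances with $n=O(s)$.*

In case (i), take $p=1-1/\sqrt2$ and a large integer $r$. In case (ii), take $p=1/6$ and $r=1$. Put $n_1=\lfloor(s-s^{2/3})/p\rfloor$ and $n=rn_1$, and let $x^\circ$ be the indicator vector of the first $n_1$ coordinates.

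On those coordinates let the $Z_i$ be independent, equal to $1/p-1$ with probability $p$ and to $-1$ otherwise. Set $Z_i=0$ elsewhere. For small constants $\theta,a>0$ and $D=\lfloor an\rfloor$, define

$$e=Z+\theta\xi,\qquad x^*=x^\circ+e,\qquad\mathcal N=\operatorname{range}[e,G].$$

Here $\xi\sim N(0,I)$, and $G\in\mathbb R^{n\times(D-1)}$ has independent $N(0,1/r)$ entries. Let $A$ have orthonormal rows and null space $\mathcal N$.

**Lemma IV.2.** *If $r$ is large enough in case (i), and $\theta$ and $a$ are small enough, then $\delta_{2s}^{V^T}\le\delta$ with probability $1-o(1)$.*

*Proof.* For a unit vector $(b,f)\in\mathbb R^D$, put $u=bZ+Gf$ and $c=\|f\|$. It suffices to find a bounded $\lambda=\lambda(b,c)$ such that

$$\Psi=\frac1{n_1}\mathbb E\Big[\sum_i\min(u_i^2,\lambda^2)-\gamma\|u\|^2\Big]-2p\lambda^2\ge c_0>0$$

uniformly. Indeed, $\sigma_{2s}(u)^2\ge\sum_i\min(u_i^2,\lambda^2)-2s\lambda^2$. The Hoeffding and Bernstein inequalities then give $\sigma_{2s}(u)^2-\gamma\|u\|^2\ge c_0n_1/2$ with probability $1-e^{-\Omega(n)}$.

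For small $a$, this holds simultaneously on a fine net of size $e^{O(an)}$. Both $\sigma_{2s}$ and the norm are 1-Lipschitz, and $\|[Z,G]\|+\|\xi\|=O(\sqrt n)$ with probability $1-o(1)$. Positivity therefore extends to the whole sphere and survives the replacement of $Z$ by $e$ for small $\theta$.

In case (i), take $\lambda=|b|+r^{-1/4}$. As $r\to\infty$, uniformly in $(b,c)$,

$$\Psi\to b^2\big(1-2p-\gamma(1-p)/p\big)+c^2(1-\gamma).$$

The limit is positive because $p(1-2p)/(1-p)=3-2\sqrt2>\gamma$.

In case (ii), let $X=bZ_1+cg$ with $g$ standard normal, and put

$$M(b,c)=\min_{\Pr(\Omega)=2/3}\mathbb E[X^2;\Omega]-0.103(5b^2+c^2).$$

The minimum equals $\max_\lambda\{\mathbb E\min(X^2,\lambda^2)-\lambda^2/3\}$, which is attained at a $2/3$ quantile of $|X|$. So it remains to show that $M>0$ away from the origin.

The function $M$ is continuous, even in each variable, and homogeneous of degree two. Along a segment it is a minimum of quadratics with leading coefficient at most $0.897(5(\Delta b)^2+(\Delta c)^2)$, so (9) applies with that coefficient. Values at nodes are bounded using the identity

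$$\mathbb E(\lambda^2-(\mu+cg)^2)_+=(\lambda^2-\mu^2-c^2)(\Phi(q_+)-\Phi(q_-))+c(\lambda+\mu)\varphi(q_+)+c(\lambda-\mu)\varphi(q_-),$$

where $c>0$ and $q_\pm=(\pm\lambda-\mu)/c$.

| $(b,c)$ | (1, 0) | (1, .5) | (1, .65) | (1, .8) | (1, 1.2) | (1, 2) | (1, 4) | (0, 4) |
|---|---|---|---|---|---|---|---|---|
| $\lambda$ | 1 | 1.42 | 1.55 | 1.67 | 2 | 2.6 | 4.4 | 4 |
| $M\ge$ | .151 | .010 | .0035 | .013 | .10 | .46 | 1.6 | 1.27 |

Every consecutive pair satisfies the condition for (9), and the segments meet every ray of the first quadrant. □

*Proof of Theorem IV.1.* By averaging, we may assume that the method is deterministic. Since $\Pi(h)=x^\circ+Q(h-x^\circ)$, we may assume that it queries $Q$. Add $\hat x-x^\circ$ as a last query, where $\hat x$ is the output, and let $k=o(n)$ count all queries.

Let $E_j$ and $F_j$ be the spans of the vectors $Qh_i$ and $Ph_i$, respectively, over the first $j$ queries. We may take $h_{j+1}$ to be a unit vector in $H_j=(E_j\oplus F_j)^\perp$. Write

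$$Qh_j=a_jh_j+\sqrt{a_j(1-a_j)}\,w_j,\qquad t_j=\langle h_j,e\rangle,$$

where $a_j=\|Qh_j\|^2$. The vectors $h_i,w_i$ are orthonormal. Let $P_E$ denote projection on a subspace $E$. From $e\perp F_j$ we get

$$\|P_{E_j}e\|^2=\sum_{i\le j}t_i^2/a_i,\qquad\langle w_j,e\rangle^2=t_j^2(1-a_j)/a_j.\tag{15}$$

For small $\theta$, with probability $1-o(1)$ we have $\|e\|\ge0.8\|x^*\|$ and $K\sigma(x^*)\le0.1\|x^*\|$. As $\hat x-x^\circ\in E_k\oplus F_k$, the method fails if $\|P_{E_k}e\|^2=o(n)$. We show that this happens with probability $1-o(1)$ when $k$ is too small.

Given $e$ and the earlier answers, $\mathcal N\cap H_{j-1}$ is uniform among the subspaces of its dimension that contain $P_{H_{j-1}}e$. So $a_j$ stochastically dominates a $\mathrm{Beta}(\frac{D-j}2,\frac{n-D-j+1}2)$ variable. Put $v=\mathbb E\|e\|^2/n$. With probability $1-o(1)$,

$$a_i\ge a/2\ \text{ for all }i,\qquad\big|\,\|e\|^2/(vn)-1\big|\le n^{-1/4}.\tag{16}$$

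Every event at time $j$ below is understood to include (16) for $i\le j$.

*Change of measure.* Let $\mathbb E_0$ refer to the answers produced by a uniformly random $D$-dimensional subspace. Choosing a uniform direction and then a uniform subspace containing it gives the same law as choosing the subspace first and a uniform direction inside it.

Under that law, given $j\ge1$ answers, the direction is invariant under rotations of $E_j$ and of $H_j$. Its energy $\chi$ in $E_j$ is $\mathrm{Beta}(\frac j2,\frac{D-j}2)$. For a uniform direction in $F_j^\perp$, this energy is $\mathrm{Beta}(\frac j2,\frac{n-2j}2)$. The ratio of the two densities is at most $(1-\chi)^{-(n-D)/2}$.

Let $\nu$ be the density of $e$. Polar coordinates give, for any event $\mathcal E$ determined by $e$ and the first $j$ answers,

$$\Pr(\mathcal E)\le\frac{|\mathbb S^{n-1}|}{|\mathbb S^{n-j-1}|}\,\mathbb E_0\int_{F_j^\perp}\mathbf 1_{\mathcal E}\,\nu(e)\|e\|^j\Big(1-\frac{\|P_{E_j}e\|^2}{\|e\|^2}\Big)^{-(n-D)/2}de.$$

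This also holds trivially for $j=0$. Under (16), the ratio of sphere areas times $\|e\|^j$ is $e^{O(j)}$.

Put $U=E_j\oplus F_j\oplus\mathbb Rh_{j+1}$ and $\zeta=P_Ue$, and let $\nu_U$ be the marginal of $\nu$ on $U$. Suppose that, apart from (16), $\mathcal E$ depends on $e$ only through $\zeta$, and that it implies $\|P_{E_j}e\|^2=o(n)$. Integrating over $U^\perp$ gives

$$\Pr(\mathcal E)\le e^{O(j)}\,\mathbb E_0\int_{E_j\oplus\mathbb Rh_{j+1}}\mathbf 1_{\mathcal E}\,\nu_U(\zeta)\exp\Big(\frac{1-a+o(1)}{2v}\|P_{E_j}\zeta\|^2\Big)d\zeta.\tag{17}$$

Let $\psi_l$ be the log moment generating function of $e_l$. It satisfies $\psi_l(0)=\psi_l'(0)=0$ and $\psi_l''\le10$. Every exponential tilt of $\nu_U$ is a mixture of Gaussians with covariance $\theta^2I$. Hence

$$\nu_U(\zeta)\le\theta^{-(2j+1)}\exp\Big(\sum_l\psi_l(f_l)-\langle f,\zeta\rangle\Big)\qquad(f\in U).\tag{18}$$

Taking $f=\zeta/10$ gives $\nu_U(\zeta)\le\theta^{-(2j+1)}\exp(-\|\zeta\|^2/20)$.

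*Case (i).* Let $\sqrt n\le\Lambda\le n^{3/4}$ and $j=O(\log n)$. By (17) and the last bound, the event $\{\|P_{E_j}e\|^2\le\Lambda,\ t_{j+1}^2>C_1\Lambda\}$ has probability at most $\exp(O(\Lambda)-C_1\Lambda/40)$. For a large constant $C_1$, this is at most $\exp(-\Lambda)$.

By (15) and induction, with probability $1-o(1)$ we have

$$\|P_{E_j}e\|^2\le(1+2C_1/a)^j\sqrt n$$

for as long as the right side stays below $n^{3/4}$. This proves (i).

*Case (ii).* It suffices to rule out any sequence with $k=o(n)$. Put $\Lambda=\sqrt{kn}$ and $\tau=(\Lambda/n)^{1/4}$, so that $k=o(\Lambda)$ and $\tau\to0$. Consider the events

$$\mathcal E_j=\Big\{\sum_{i\le j}t_i^2\le\Lambda<\sum_{i\le j+1}t_i^2\Big\},\qquad0\le j<k.$$

On $\mathcal E_j$ we have $\|P_{E_j}e\|^2\le2\Lambda/a$. Call the first $j$ answers *regular* if $|a_i-a|\le\tau$ for $i\le j$, and

$$\|f_L\|\le\tau^{1/4}\|f\|\qquad\text{for all }f\in\operatorname{span}(w_1,\dots,w_j),\ |L|\le\tau n.$$

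Under $\mathbb E_0$, each $a_i$ is conditionally Beta with mean $a+O(k/n)$. The first condition therefore fails with probability $\exp(-\Omega(\tau^2n))$.

Each $w_i$ is conditionally uniform on the unit sphere of a subspace of dimension at least $n/2$. For fixed unit vectors $b$ and $c$, the sum $\sum_ic_i\langle b,w_i\rangle$ is thus subgaussian with variance parameter $2/n$. Take a union bound over the sets $L$ and over nets for $b\in\mathbb R^L$ and $c$, which gives $\exp(O(n\tau\log(1/\tau)))$ choices. The second condition then fails with probability $\exp(-\Omega(\sqrt\tau\,n))$.

Irregular answers consequently contribute at most $\exp(O(\Lambda)-\Omega(\Lambda/\tau^2))$ to (17).

For regular answers, split $\zeta=\zeta_h+\zeta_w$ along the $h_i$ and the $w_i$. On $\mathcal E_j$, (15) gives

$$\|\zeta_h\|^2>\Lambda,\qquad\|\zeta_w\|^2=(1-a+o(1))\|P_{E_j}\zeta\|^2=O(\Lambda).$$

The exponential factor in (17) is therefore $\exp(\|\zeta_w\|^2/2v+o(\Lambda))$.

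Only $O(\tau^2n)$ entries of $\zeta_w$ exceed $\tau$ in magnitude, and by regularity they carry a vanishing fraction of its energy. In this case all $\psi_l$ equal one function $\psi$, with $|\psi'(x)-vx|=O(|x|\min(1,|x|))$. It follows that

$$\sum_l\psi\big((\zeta_w)_l/v\big)=\frac{\|\zeta_w\|^2}{2v}+o(\Lambda),\qquad\|\psi'(\zeta_w/v)-\zeta_w\|=o(\sqrt\Lambda).$$

Apply (18) with $f=\zeta_w/v+\zeta_h/10$. Expand around $\zeta_w/v$, using $\psi''\le10$ and $\zeta_w\perp\zeta_h$:

$$\nu_U(\zeta)\le\theta^{-(2j+1)}\exp\Big(-\frac{\|\zeta_w\|^2}{2v}-\big(\tfrac1{20}-o(1)\big)\|\zeta_h\|^2\Big).$$

The terms in $\zeta_w$ cancel in (17). Since $\|\zeta\|^2\le(2/a)\|\zeta_h\|^2$, integration gives $\Pr(\mathcal E_j)\le\exp(O(k)-\Lambda/60)$.

Thus, with probability $1-o(1)$, no $\mathcal E_j$ occurs, and $\|P_{E_k}e\|^2\le2\Lambda/a=o(n)$. This proves (ii). □

## V. Conclusions

Affine projections give stable recovery at a linear rate under any bound $\delta<1$ on $\delta_{2s}^{V^T}$, compared with $\delta<1/2$ in [1] and $\delta<2\sqrt2-2$ for $\ell_1$ minimization. The rate depends only on $\delta$, and the additive overhead only on $\delta$ and $s$.

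Among stable methods that use only projections, $2\sqrt2-2$ is the exact threshold for a bounded overhead. The threshold for a polylogarithmic overhead lies between $0.896$ and $0.897$.

The upper and lower bounds still differ by a factor $\log s$, and the lower bounds use approximately sparse signals. Above $0.896$, the arithmetic is exponential in $s\log s$. The constants produced by the proofs are very large, so a practical version of Algorithm 1 remains to be developed.
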